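# How Much Randomness Is Free: Differential Privacy and Update Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *update mixing*, each agent of a decentralized optimization starts its next step from a random convex combination of the published states. Xiao and Devadas showed that this randomness strengthens the privacy of additive noise at little cost in utility. We ask how much privacy it can give at no cost, meaning that the network average is left unchanged. For $N$ agents and long runs, the answer is a factor $N^{2/3}$ in noise variance, up to logarithms, even when every state is published under its agent's name. First, a secret permutation of the states with a weak pull towards their average attains this factor on every dataset. Second, no i.i.d. sequence of doubly stochastic matrices does better, for any noise distribution. In comparison, weights chosen independently by the agents give no polynomial gain, and signed weights give the factor $N$ of a trusted aggregator. For convex losses, the utility loss of update mixing improves from $\tilde O(d/(\epsilon\sqrt N))$ to $\tilde O(d/(\epsilon N^{5/6}))$.

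## 1 Introduction

Differential privacy (DP) limits what an observer can learn about one participant in a computation [DMNS06, DKM+06]. In decentralized optimization, a dataset is a list of loss functions $(f_1,\dots,f_N)$, one per agent. Two datasets are adjacent if they differ in one agent's loss.

**Definition 1 ($(\epsilon,\delta)$-DP).** *A protocol is $(\epsilon,\delta)$-DP if, for all adjacent $\mathcal D,\mathcal D'$ and all events $S$, the adversary's view $A$ satisfies*
$$\Pr[A(\mathcal D)\in S]\le e^\epsilon\Pr[A(\mathcal D')\in S]+\delta.$$

In this paper the view contains every state of every agent, together with the agent's identity.

**Update Mixing:** Motivated by *mixup* [ZCDLP18], Xiao and Devadas [XD21] randomize the aggregation weights of decentralized gradient descent. We study the rule
$$\theta_i^k=\sum_{j=1}^N w_{ij}^k\theta_j^{k-1}-\eta\nabla f_i(\bar\theta^{k-1})+\Delta_i^k,\qquad k=1,\dots,K. \tag{1}$$
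Here $\theta_i^k\in\mathbb R^d$, a bar denotes the average over agents, and $\Delta_i^k$ is noise. The weights form a secret random stochastic matrix, drawn separately for each coordinate. Gradients are evaluated at an average of published states, as in equations (22) and (66) of [XD21].

**Free Mixing:** The randomness that hides a gradient may also disturb the optimization. It cannot do so when the weight matrix preserves the average of every vector, that is, when it is doubly stochastic. In that case, with $F=\frac1N\sum_i f_i$,
$$\bar\theta^k=\bar\theta^{k-1}-\eta\nabla F(\bar\theta^{k-1})+\bar\Delta^k, \tag{2}$$
and the weights have disappeared. We call such mixing *free*. This leads to our question: *by how much can free mixing reduce the noise needed for privacy?*

One might expect only a constant factor. Mixing produces randomness only when the agents disagree, and mixing also removes disagreement. If all losses are equal, the only source of new disagreement is the noise that we are trying to reduce.

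**Existing Privacy Preservation with Random Weights:** The amplification in [XD21] depends on the distance between the mixed states, and their experiments show a 30% to 50% reduction in privacy loss. ModelMix [XWD22] mixes the last two iterates of a single learner and enforces a minimum distance between them. In both works the mixing randomness enters the optimization trajectory. Other protocols use random weights without losing accuracy, but their guarantees are not DP [GWN22, WP22]. We know of no earlier DP amplification from free mixing that grows with $N$ when all states are public, and of no matching limit.

### 1.1 A High-level Picture of Results and Techniques

We assume $\|\nabla f_i\|_\infty\le\mathcal B$, $N\ge2$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. We write
$$b=\eta\mathcal B,\qquad \ell=\log(NKd/\delta),\qquad \mathcal E(x)=\sum_i(x_i-\bar x)^2\quad(x\in\mathbb R^N),$$
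and call $\mathcal E$ the *disagreement*. A *step* is one coordinate of one iteration, so there are $Kd$ steps. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**Definition 2 (Mixing scheme).** *A mixing scheme runs (1) as follows. Every step uses a fresh independent copy of a random stochastic matrix $W$, and $N$ fresh i.i.d. noises from a fixed law with mean $0$ and variance $\sigma^2$. The initial states are independent of the data and i.i.d. across coordinates, and each coordinate satisfies $\mathbb E\,\mathcal E(\theta^0)\le KN\sigma^2$.*

*The scheme is* free *if $W$ is doubly stochastic. It is* exchangeable *if relabeling the agents preserves the law of $W$.*

The initial condition allows about as much disagreement as the noise injects during the whole run. It includes a start from consensus.

To compare schemes that are not free, we charge them for disturbing the average. Let $X\in\mathbb R^N$ be the states in one coordinate, at a uniformly random time in $\{0,\dots,K-1\}$, when all losses are zero. With $W$ independent of $X$, the *effective variance* is
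$$v=\sigma^2+N\,\mathbb E\big(\overline{WX}-\bar X\big)^2. \tag{3}$$
Free schemes have $v=\sigma^2$. With fixed weights, DP needs variance $v_0=b^2Kd/\epsilon^2$, up to a factor $O(\log(1/\delta))$. For large $N$, long runs and small $\delta$, we determine the best amplification $v_0/v$ up to logarithmic factors:

| Weights | Best amplification | Reference |
|---|---|---|
| Chosen independently by each agent | $1$ | Theorem 3 |
| Free and nonnegative | $N^{2/3}$ | Theorems 1 and 2 |
| Exchangeable and nonnegative, free or not | $N^{2/3}$ | Theorems 1 and 2 |
| Free and signed | $N$ | Theorem 4 |

The intuition for the exponent is as follows. A large gain needs a disagreement far above the noise level, and only matrices close to permutations can sustain it. So suppose that states spread over a width $L\sigma$ are secretly permuted. An adversary can compare one agent's new state with the overall spread, which gives Fisher information about $1/(L\sigma)^2$. It can also examine the other agents to find which old state is missing among them. A window of width $\sigma$ holds about $N/L$ states, so this gives information about $L/(N\sigma^2)$. The two terms balance at $L=N^{1/3}$.

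**Contributions and Organization:** Section 2 constructs a free scheme with amplification $\tilde\Omega(N^{2/3})$. Section 3 proves the matching limit. Section 4 treats independent and signed weights and derives the utility bound. Three of the proofs are in the appendices.

## 2 Hybrid Architecture of Mixup and Noise: Permutation Mixing

We take $W=a\Pi+(1-a)\mathbf 1\mathbf 1^T/N$, where $\Pi$ is a uniformly random permutation matrix. Both ingredients are used in non-private training. WASH [FNA+24] permutes parameters between models coordinate by coordinate, and PAPA [JGF+23] pulls models towards their average.

> **Algorithm 1: Private Gradient Descent with Permutation Mixing**
>
> **Input:** losses $f_1,\dots,f_N$, step size $\eta$, noise level $\sigma$.
>
> Set $L=N^{1/3}/\sqrt\ell$ and $a=L/\sqrt{1+L^2}$. All $Z_i^k$ are independent standard Gaussian vectors.
>
> Initialize $\theta_i^0=\sigma\sqrt{1+L^2}\,(Z_i^0-\bar Z^0)$.
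>
> **For** $k=1,\dots,K$ and each coordinate, draw a secret uniform permutation $\pi$. Agent $i$ learns $\pi(i)$ and publishes, in that coordinate,
> $$\theta_i^k=a\,\theta_{\pi(i)}^{k-1}+(1-a)\bar\theta^{k-1}-\eta\nabla f_i(\bar\theta^{k-1})+\sigma Z_i^k.$$

The permutations depend on neither the data nor the states, so they can be dealt in advance.

**Example 1:** If the previous states coincide, permuting them hides nothing. If they are all far apart compared with $\sigma$, the adversary can read off $\pi$, and again nothing is gained. The parameter $a$ holds the states between these two extremes.

**Theorem 1.** *There is an absolute constant $C$ such that, if $N\ge C\ell^3$ and $K\ge N^{2/3}\log(2/\delta)$, then Algorithm 1 with*
$$\sigma^2=C\,\frac{b^2Kd\,\ell\log(2/\delta)}{\epsilon^2N^{2/3}} \tag{4}$$
*is a free mixing scheme and is $(\epsilon,\delta)$-DP. The guarantee for an agent still holds if the adversary also sees the indices $\pi(j)$ and the noises of a fixed coalition of at most $N/2$ other agents.*

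In the rest of this section we rescale so that $\sigma=1$. For a density $p$ on $\mathbb R^n$, let $\mathcal I=\int(\partial_1p)^2/p$ be its Fisher information in the protected agent's coordinate, which we place first. The next two lemmas reduce DP to a bound on $\mathcal I$, following the moment method of [ACG+16].

**Lemma 1.** *Let $p$ be the density of $U+Z$, where $Z\in\mathbb R^n$ is standard Gaussian and independent of $U$. Let $q(y)=p(y-\mu e_1)$. If $\alpha\ge1$ and $\alpha|\mu|\le1/(8\sqrt\ell)$, then*
$$\mathbb E_p(p/q)^\alpha\le1+C\alpha^2\mu^2(\mathcal I+e^{-\ell}).$$

The proof is in Appendix A.

**Lemma 2.** *Suppose that at each step, given the view so far, the states about to be revealed equal $U+Z$ plus the gradient steps, with $Z$ as in Lemma 1 and the law of $U$ determined by the view. Suppose that anything else revealed has the same conditional law under the two adjacent datasets. Let $\mathcal I_*\ge e^{-\ell}$ satisfy $Kd\,\mathcal I_*\ge\ell\log(2/\delta)$, and assume that $\Pr[\mathcal I>\mathcal I_*]\le\delta/(2Kd)$ for every dataset and every step. Then the view is $(\epsilon,\delta)$-DP provided that*
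$$b^2\le\frac{\epsilon^2}{C\,Kd\,\mathcal I_*\log(2/\delta)}.$$

*Proof.* At each step the two conditional laws differ by a shift $\mu e_1$ with $|\mu|\le2b$. Put $\alpha=2\log(2/\delta)/\epsilon$. For large $C$,
$$\alpha^2\mu^2\le\frac{16\log(2/\delta)}{C\,Kd\,\mathcal I_*}\le\frac1{64\ell}.$$
Hence, whenever $\mathcal I\le\mathcal I_*$, Lemma 1 bounds the conditional expectation of $(p/q)^\alpha$ by $(2/\delta)^{1/(Kd)}$.

Let $\mathcal L$ be the sum of $\log(p/q)$ over the steps with $\mathcal I\le\mathcal I_*$. This condition is determined before the states are revealed, so $\mathbb Ee^{\alpha\mathcal L}\le2/\delta$. Markov's inequality gives $\Pr[\mathcal L>\epsilon]\le\delta/2$. Except with probability $\delta/2$, no step is omitted and $\mathcal L$ is the full privacy loss. The loss therefore exceeds $\epsilon$ with probability at most $\delta$, which implies DP. ∎

For a list $x\in\mathbb R^n$, let $\mathcal I(x)$ be the Fisher information of $(x_{\pi(j)}+Z_j)_{j\le n}$ with $\pi$ uniform. Write $\varphi$ for the standard Gaussian density, $\varphi_j(y)=\varphi(y-x_j)$, and $S=\sum_j\varphi_j$. Let $G_{jl}$ be the sum of the squared gaps between consecutive entries of the sorted list, from $x_j$ to $x_l$.

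**Lemma 3.** *For every $x\in\mathbb R^n$,*
$$n\,\mathcal I(x)\le\int\min\Big\{\sum_j(y-x_j)^2\varphi_j,\ \ \frac{2S'^2}{S}+\frac2S\sum_{j,l}(y-x_j)^2\varphi_j\varphi_lG_{jl}\Big\}\,dy. \tag{5}$$

*Proof.* Sort the list, and let $x^{(j)}$ be the sorted list with $x_j$ removed. Given $\pi(1)=j$, the other outputs are a uniformly random permutation of an $\mathcal N(x^{(j)},\mathbf I)$ vector. Call their density $p_j(u)$. Since $\|x^{(j)}-x^{(l)}\|^2=G_{jl}$, data processing for the Hellinger distance gives
$$\|\sqrt{p_j}-\sqrt{p_l}\|_2^2\le2(1-e^{-G_{jl}/8})\le G_{jl}/4. \tag{6}$$

Put $P(y,u)=\sum_j\varphi_j(y)p_j(u)$, so that $n\mathcal I(x)=\iint(\partial_yP)^2/P$. Fix $y$. Cauchy–Schwarz gives $(\partial_yP)^2\le P\sum_j(y-x_j)^2\varphi_jp_j$. Integrating over $u$ gives the first bound in (5).

For the second bound, let $\psi=\sum_j\varphi_j\sqrt{p_j}/S$. Then $\psi^2\le P/S$, and
$$\partial_yP=S'\psi^2+\sum_j\varphi_j'\,(\sqrt{p_j}-\psi)(\sqrt{p_j}+\psi).$$
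The first term satisfies $\int(S'\psi^2)^2/P\,du\le S'^2/S$. Since $\sum_j\varphi_j(\sqrt{p_j}+\psi)^2\le4P$, the square of the second term is at most
$$4P\sum_j(y-x_j)^2\varphi_j(\sqrt{p_j}-\psi)^2.$$
By convexity and (6), $\int(\sqrt{p_j}-\psi)^2du\le\sum_l\varphi_lG_{jl}/(4S)$. Combining the two terms with $(r+r')^2\le2r^2+2r'^2$ gives the second bound. ∎

**Lemma 4.** *Let $N\ge(12\ell)^3$, $N/2\le n\le N$ and $L=N^{1/3}/\sqrt\ell$. Let $x_j\sim\mathcal N(m_j,L^2)$ be independent, with $|m_j|\le2L$. Then $\mathcal I(x)\le C\ell N^{-2/3}$ with probability at least $1-Ce^{-\ell}$.*

The proof is in Appendix B. It remains to show that the states have this form whatever the losses are.

*Proof of Theorem 1.* The matrix $W$ is doubly stochastic. The initial condition of Definition 2 holds because $1+L^2\le K$.

At each step, first reveal the coalition's indices and noises. Their law does not depend on the data. Up to a known common shift, the other $n\ge N/2$ agents then receive a uniform permutation of the remaining values $a(\theta_j^{k-1}-\bar\theta^{k-1})$. Call this list $x$. We are in the setting of Lemma 2 with $\mathcal I=\mathcal I(x)$.

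Fix a dataset. By (2), all gradients are functions of the noise averages $\bar Z^1,\dots,\bar Z^K$. These averages are independent of the permutations, the centered noises and the initial states. Condition on them, and fix a coordinate.

Let a tilde denote centering over the agents, and let $g^r$ be the centered vector of gradient steps at iteration $r$. It is now deterministic, and its entries sum to zero and lie in an interval of length $2b$. We have $\tilde\theta^k=a\Pi_k\tilde\theta^{k-1}+g^k+\tilde Z^k$. With $Q_r=\Pi_r\cdots\Pi_1$, this gives
$$aQ_k^{-1}\tilde\theta^k=\underbrace{\sum_{r=1}^ka^{k+1-r}Q_r^{-1}g^r}_{m}+\underbrace{a^{k+1}\tilde\theta^0+\sum_{r=1}^ka^{k+1-r}Q_r^{-1}\tilde Z^r}_{\xi}.$$

The $Q_r$ are independent uniform permutation matrices, so each $m_j$ is a sum of independent centered terms. Also $\sum_{s\ge1}a^{2s}=L^2$, and (4) gives $b^2\le1/\ell$. By Hoeffding's inequality,
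$$\Pr\big[\max_j|m_j|>2L\big]\le2Ne^{-2/b^2}\le2e^{-\ell}.$$

Now condition on all permutations as well. This fixes $m$, and it fixes which entries the coalition removes. The vector $\xi$ is centered Gaussian with covariance $L^2(\mathbf I-\mathbf 1\mathbf 1^T/N)$, because $a^{2k+2}(1+L^2)+\sum_{s=1}^ka^{2s}=L^2$. Adding one independent $\mathcal N(0,L^2/N)$ variable to all entries makes them independent with variance $L^2$, and it leaves $\mathcal I(x)$ unchanged.

By Lemma 4, $\mathcal I\le\mathcal I_*:=C\ell N^{-2/3}$ except with probability $Ce^{-\ell}\le\delta/(2Kd)$. Lemma 2 completes the proof. ∎

## 3 Hybrid Architecture of Mixup and Noise: The Limit of Free Mixing

A permutation carries only discrete randomness, so continuous weights might seem more promising.

**Example 2:** Two agents at distance $\omega$ share a uniform $\lambda\in(0,1)$ and move to $\lambda x_1+(1-\lambda)x_2$ and $(1-\lambda)x_1+\lambda x_2$. This is free. In expectation it removes $\omega^2/3$ of disagreement, while the noise adds $\sigma^2$. With equal losses, $\mathbb E\omega^2$ therefore tends to $3\sigma^2$. The mixing randomness then has variance only $\mathbb E\omega^2/12=\sigma^2/4$.

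The following theorem covers every weight distribution and every noise law in Definition 2, including Laplace noise.

**Theorem 2.** *Let $K\ge CN^{2/3}$ and $\delta\le\epsilon/\sqrt{Kd}$. Every $(\epsilon,\delta)$-DP mixing scheme that is free or exchangeable satisfies*
$$v\ge c\,\frac{b^2Kd}{\epsilon^2N^{2/3}}.$$

Only linear losses are used, so the bound also holds when agents evaluate gradients at their own states. The proof has three parts. Privacy makes a typical step hard to test (Lemma 5). This forces the mixing to nearly preserve the histogram of the states (Lemma 6). A nearly preserved histogram in turn yields a test (Lemma 7).

For $x\in\mathbb R^N$, define the total variation distance
$$t_i(x)=\mathrm{TV}(Wx+\Delta,\ Wx+\Delta+be_i).$$
Let $V$ be either $(Wx+\Delta)_i$ or $(Wx+\Delta)_i-(Wx+\Delta)_j$ with $j\ne i$. For every $y$,
$$\Pr[y\le V<y+b]=\Pr[V<y+b]-\Pr[V+b<y+b]\le t_i(x). \tag{7}$$

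**Lemma 5.** *If the scheme is $(\epsilon,\delta)$-DP and $\delta\le\epsilon/\sqrt{Kd}$, then $\mathbb E\,t_i(X)\le t:=3\epsilon/\sqrt{Kd}$ for every $i$.*

*Proof.* Let $\mathsf P$ be the law of the view when all losses are zero. Let $\mathsf Q$ be its law when $\nabla f_i\equiv-\mathcal B\mathbf 1$ instead. At step $s$, with previous states $x_s$, choose an event $A_s$ for the new states such that
$$\mathsf P(A_s\mid\text{past})-\mathsf Q(A_s\mid\text{past})=t_i(x_s).$$
Put $M=\sum_s\big(1_{A_s}-\mathsf Q(A_s\mid\text{past})\big)$. Then $|M|\le Kd$ and $\mathbb E_{\mathsf P}M=Kd\,\mathbb Et_i(X)$.

Under $\mathsf Q$, $M$ is a sum of martingale differences with total variance at most $Kd/4$. Hence $\mathbb E_{\mathsf Q}M_+=\mathbb E_{\mathsf Q}M_-\le\sqrt{Kd}/4$. Applying DP to the level sets of $M_+$ and $M_-$ gives
$$\mathbb E_{\mathsf P}M\le(e^\epsilon-e^{-\epsilon})\sqrt{Kd}/4+2\delta Kd\le3\epsilon\sqrt{Kd}.\qquad∎$$

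Let $\kappa_j=\sum_iw_{ij}$ be the column sums of $W$. We measure the change in the histogram by
$$\Gamma(x)=\frac1N\,\mathbb E\Big[\sum_{i,j}w_{ij}\,|(Wx)_i-x_j|+\sum_j|\kappa_j-1|\Big],$$
which vanishes for permutation matrices.

**Lemma 6.** *Under the assumptions of Theorem 2, if $v\le1$, then $\mathbb E\,\Gamma(X)\le125\tau$, where $\tau=t/b$.*

*Proof.* We may take $C$ in Theorem 2 large enough that $K\ge4$ and $t\le1/8$. Put $D_{jl}^2=\mathbb E(X_j-X_l)^2$.

We first show that distinct agents stay far apart. The laws of $X$ and $WX+\Delta$ average over the times $0,\dots,K-1$ and $1,\dots,K$ respectively, so they are within $1/K$ in total variation. Let $u=\lfloor1/(8t)\rfloor\ge1/(16t)$. For $j\ne l$, (7) and Lemma 5 give
$$\Pr[|X_j-X_l|<ub]\le2ut+1/K\le1/2.$$
Consequently,
$$D_{jl}\ge ub/\sqrt2\ge1/(23\tau). \tag{8}$$

Next we account for the disagreement. Each row of $W$ satisfies the variance identity
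$$\big((Wx)_i-\bar x\big)^2=\sum_jw_{ij}(x_j-\bar x)^2-\frac12\sum_{j,l}w_{ij}w_{il}(x_j-x_l)^2.$$
Both free and exchangeable schemes have $\mathbb E\kappa_j=1$. With $m_{jl}=\mathbb E\sum_iw_{ij}w_{il}\ge0$, summing over $i$ gives
$$\mathbb E\,\mathcal E(Wx+\Delta)\le\mathcal E(x)-\frac12\sum_{j,l}m_{jl}(x_j-x_l)^2+N\sigma^2.$$
Sum this over the $K$ iterations and use the initial condition. The result is $\sum_{j,l}m_{jl}D_{jl}^2\le4N\sigma^2\le4N$. Since $W$ is independent of $X$, (8) yields
$$\mathbb E\sum_{i,j}w_{ij}|(WX)_i-X_j|\le\sum_{j,l}m_{jl}D_{jl}\le23\tau\sum_{j,l}m_{jl}D_{jl}^2\le92\tau N.$$

For a free scheme all $\kappa_j=1$, and we are done. For an exchangeable scheme, put $\beta=\mathbb E(\kappa_1-1)^2$. The vector $\kappa-\mathbf 1$ is exchangeable and sums to zero, so its covariance is $\frac{\beta N}{N-1}(\mathbf I-\mathbf 1\mathbf 1^T/N)$. By (3) and (8),
$$1\ge v-\sigma^2=\frac{\beta\,\mathbb E\,\mathcal E(X)}{N-1}=\frac{\beta\sum_{j\ne l}D_{jl}^2}{2N(N-1)}\ge\frac{\beta}{2(23\tau)^2}.$$
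Thus $\mathbb E|\kappa_j-1|\le\sqrt\beta\le33\tau$. ∎

**Lemma 7.** *There is an absolute constant $s\in(0,1)$ with the following property. If $\sigma^2+b^2\le s^2$, then for every random stochastic matrix $W$ and every $x\in\mathbb R^N$,*
$$\gamma:=\Gamma(x)+\frac1{Nb}\sum_it_i(x)\ge cN^{-1/3}.$$

*Proof.* We find a window in which a smoothed count of the new states is predictable, and build a test from that count. No constant below depends on $s$, which is chosen at the end.

*Smoothing.* Let $U=Wx$, $\xi_i=\Delta_i+V_i$ and $Y=U+\xi$, where the $V_i$ are independent and uniform on $[0,b]$. Then $\mathbb E\xi_i^2\le s^2$. By (7), $Y_i$ has density at most $t_i(x)/b$. In particular $\gamma>0$.

Let $G:\mathbb R^N\to\mathbb R$ be smooth and bounded, with bounded gradient. Integrating over $V_i$ gives
$$\mathbb E\,\partial_iG(Y)=\int G\,d\nu_i,\qquad|\nu_i|(\mathbb R^N)\le2t_i(x)/b, \tag{9}$$
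where $b\nu_i$ is the law of $Y-V_ie_i+be_i$ minus the law of $Y-V_ie_i$.

Fix a smooth compactly supported function $h$ with $\int h'^2=1$. For a function $g$, write $S_g(y,z)=\sum_ig(y_i-z)$. Define $n(z)=\mathbb E\,S_{h'^2}(Y,z)$. By the density bound,
$$\int n(z)\,dz=N,\qquad n(z)\le N\gamma. \tag{10}$$

*Errors averaged over windows.* We use the inequality $\|g(\cdot+u)-g\|_p\le|u|\,\|g'\|_p$ and the identity
$$S_g(U,z)-S_g(x,z)=\sum_{i,j}w_{ij}\big(g(U_i-z)-g(x_j-z)\big)+\sum_j(\kappa_j-1)g(x_j-z).$$
Together they give
$$\int\mathbb E|S_g(U,z)-S_g(x,z)|\,dz\le(\|g'\|_1+\|g\|_1)N\gamma. \tag{11}$$

Let $\hat g(u)=\mathbb Eg(u+\xi_1)$. This smoothing increases neither norm in (11). For $g\in\{h,h''\}$ we obtain
$$\int\mathbb E\big|S_{\hat g}(U,z)-S_{\hat g}(x,z)\big|\,dz\le CN\gamma,\qquad\int\mathbb E\big(S_g(Y,z)-S_{\hat g}(U,z)\big)^2dz\le CNs^2. \tag{12}$$
For the second bound, condition on $U$. The difference is then a sum of independent centered terms, and the $i$-th has variance at most $\mathbb E\big(g(U_i+\xi_i-z)-g(U_i-z)\big)^2$.

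We also have
$$\int\mathbb E\big|S_{h'^2}(Y,z)-n(z)\big|\,dz\le CN(s+\gamma),\qquad\int e(z)\,dz\le CN\gamma, \tag{13}$$
where $e(z)=\sum_i\int|h'(y_i-z)|\,d|\nu_i|(y)$. For the first bound, the mean absolute deviation from the mean is at most twice that from the constant $S_{h'^2}(x,z)$. Passing from $Y$ to $U$ costs $CNs$, and passing from $U$ to $x$ is covered by (11). The second bound follows from (9).

*Choosing a window.* Divide each of the six integrands in (12) and (13) by its bound, and add them. The sum has integral at most $6$. By (10), there is a point $z$ with $n:=n(z)>0$ at which the sum is at most $6n/N$. Fix this $z$ and put
$$r=s\sqrt n+\gamma n,\quad T=S_h(Y,z)-S_{\hat h}(x,z),\quad T_1=S_{h'^2}(Y,z),\quad T_2=S_{h''}(Y,z).$$
For an absolute constant $C_1$,
$$\mathbb E|T|\le C_1r,\quad\mathbb E|T_1-n|\le C_1(s+\gamma)n,\quad\mathbb E|T_2-\mathbb ET_2|\le C_1r,\quad e(z)\le C_1r.$$
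Applying (9) to $G(y)=h'(y_i-z)$ and summing over $i$ gives $|\mathbb ET_2|\le e(z)$. Hence $\mathbb E|T_2|\le2C_1r$.

*The test.* Apply (9) to
$$G_i(y)=h'(y_i-z)\,\tanh\frac{S_h(y,z)-S_{\hat h}(x,z)}{4C_1r}$$
and sum over $i$. Since $|\tanh|\le1$,
$$\frac1{4C_1r}\,\mathbb E\Big[T_1\operatorname{sech}^2\frac T{4C_1r}\Big]\le\mathbb E|T_2|+e(z)\le3C_1r. \tag{14}$$

Take $s\le1/(16C_1)$. If $\gamma>1/(16C_1)$, there is nothing to prove. Otherwise, Markov's inequality shows that $T_1\ge n/2$ and $|T|\le4C_1r$ hold together with probability at least $1/2$. As $\operatorname{sech}^2(1)>0.4$, the expectation in (14) is at least $n/10$. Therefore
$$n\le120C_1^2r^2\le240C_1^2(s^2n+\gamma^2n^2).$$
Choose $s$ so that also $240C_1^2s^2\le1/2$. Then $\gamma^2n\ge c$, and (10) gives $N\gamma^3\ge c$. ∎

*Proof of Theorem 2.* Rescale the states, the noise and $\eta$ so that $v+b^2=s^2$. Average Lemma 7 over $x=X$ and apply Lemmas 5 and 6. This gives $126\,t/b\ge cN^{-1/3}$. In the original units,
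$$v+b^2\ge\frac{c\,b^2}{t^2N^{2/3}}=\frac{c\,b^2Kd}{9\epsilon^2N^{2/3}}.$$
The right side is at least $2b^2$ when $K\ge CN^{2/3}$, and the claim follows. ∎

## 4 Analysis of Privacy-Utility Tradeoff

**Independent Weights:** In the protocols of [XD21], each agent draws its own weights. The next statement shows that polynomial amplification requires coordination. It is a form of the familiar lower bound for local privacy [DJW13].

**Theorem 3.** *Let $Kd\ge36$ and $\delta\le\epsilon/\sqrt{Kd}$. An $(\epsilon,\delta)$-DP mixing scheme in which $W$ has independent rows satisfies $v\ge b^2Kd/(144\epsilon^2)$.*

*Proof.* Let $Y=WX+\Delta$. Independence and (3) give $v\ge\frac1N\sum_i\mathbb E\operatorname{Var}(Y_i\mid X)$. By (7), adding a uniform variable on $[0,b]$ to $Y_i$ gives a conditional density at most $t_i(X)/b$. A density bounded by $M$ has variance at least $1/(12M^2)$. By Jensen's inequality and Lemma 5,
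$$v\ge\frac{b^2}{12}(t^{-2}-1)\ge\frac{b^2}{16t^2},$$
since $t\le1/2$. ∎

This is consistent with the constant-factor gains observed in [XD21].

**Signed Weights:** Mixup uses convex combinations, and Lemma 6 relies on the weights being nonnegative. Without this restriction the exponent changes.

**Theorem 4.** *In Algorithm 1, take $L=\sqrt N$ and $W=\mathbf 1\mathbf 1^T/N+aO$, where $O$ is a Haar-distributed orthogonal map of $\mathbf 1^\perp$ and $O\mathbf 1=0$. If $N\ge C\ell$ and $K\ge N\ell\log(2/\delta)$, then the published states are $(\epsilon,\delta)$-DP with*
$$\sigma^2=C\,\frac{b^2Kd\log(2/\delta)}{\epsilon^2N}.$$
*Conversely, if $Kd\ge36$ and $\delta\le\epsilon/\sqrt{Kd}$, then any $(\epsilon,\delta)$-DP scheme whose signed weights preserve the average has $\sigma^2\ge b^2Kd/(144\epsilon^2N)$.*

The proof is in Appendix C.

**Analysis of Algorithm 1:** By (2), the average performs ordinary noisy gradient descent, so the utility analysis has no consensus error term.

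**Corollary 1.** *In the setting of Theorem 1, let $F$ be convex with a minimizer $\theta^*$ satisfying $\|\theta^*\|\le R$. For a suitable $\eta$, the output $\hat\theta=\frac1K\sum_{k=0}^{K-1}\bar\theta^k$ satisfies*
$$\mathbb EF(\hat\theta)-F(\theta^*)\le R\mathcal B\Big(\sqrt{\frac dK}+C\,\frac{d\sqrt{\ell\log(2/\delta)}}{\epsilon N^{5/6}}\Big).$$

*Proof.* Put $H^2=d\mathcal B^2+d\sigma^2/(N\eta^2)$. By (4), $H$ does not depend on $\eta$. Equation (2) and convexity give
$$\mathbb E\|\bar\theta^k-\theta^*\|^2\le\mathbb E\|\bar\theta^{k-1}-\theta^*\|^2-2\eta\,\mathbb E[F(\bar\theta^{k-1})-F(\theta^*)]+\eta^2H^2.$$
Sum over $k$, use $\bar\theta^0=0$, and take $\eta=R/(H\sqrt K)$. The resulting bound is $RH/\sqrt K$. ∎

For $K=\lceil N^{5/3}\rceil$ this is $\tilde O(R\mathcal Bd/(\epsilon N^{5/6}))$. With the same normalization of $F$, the bound in [XD21] scales as $d/(\epsilon\sqrt N)$.

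The exponent $5/6$ is also the limit for mean estimation by the average of a free scheme. For linear losses, $(\bar\theta^0-\bar\theta^K)/(\eta K)$ estimates the mean gradient with squared error $d\sigma^2/(N\eta^2K)$. Under the assumptions of Theorem 2, this is at least $c\mathcal B^2d^2/(\epsilon^2N^{5/3})$.

## 5 Other Related Works and Conclusion

The shuffle model [EFM+19, BBGN19] hides who sent each private message. In Algorithm 1 every sender is known, and only public starting points are permuted. Balle et al. [BBGN19] proved that single-message shuffled summation has mean squared error $\Theta(N^{1/3})$, which is also a gain of $N^{2/3}$ over local privacy. Their result concerns anonymous messages in one round, and our proofs do not use it.

A single step of Algorithm 1 is a Gaussian permutation mixture. Comparing leave-one-out mixtures along a sorted list, as in (6), goes back to Greenshtein and Ritov [GR09] as far as we know. Han and Niles-Weed [HN24, Theorem 1.6] bound the squared total variation distance caused by changing one component by $O(1/n)$. For Gaussians their constant grows at least exponentially with the spread of the means, whereas our spread is polynomial in $N$.

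Network DP [CB22, CEBM22] obtains amplification by restricting which messages the adversary sees. Correlated additive noise reaches central accuracy even with public messages [SBR22, AKE+24, PACZ26]. A dealer who can distribute arbitrary zero-sum masks can therefore do better than one who distributes permutations. Theorem 2 shows that convex mixing cannot imitate such masks, and that a factor $N^{1/3}$ in variance must be lost.

We have determined the privacy available from free update mixing. The bounds of Theorems 1 and 2 differ by a factor $O(\ell\log(2/\delta))$, and we have not optimized the constants. Our lower bound concerns long runs with fresh i.i.d. weights at every step. Short runs, and weights chosen as a function of the published states, remain open.

## A Proof of Lemma 1

Let $Y=U+Z$, $\rho=q(Y)/p(Y)$ and $\zeta=\mu Z_1-\mu^2/2$. Then $\rho=\mathbb E[e^\zeta\mid Y]$, and
$$\mathbb E(\sqrt\rho-1)^2=\|\sqrt q-\sqrt p\|_2^2\le\mu^2\|\partial_1\sqrt p\|_2^2=\mu^2\mathcal I/4.$$
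Put $g(r)=r^{-\alpha}-1+\alpha(r-1)$, so that $\mathbb E\rho^{-\alpha}=1+\mathbb Eg(\rho)$. Let $r_0=1-1/(2\alpha)$. Define $g_1$ to equal $g$ on $[r_0,\infty)$, and the tangent to $g$ at $r_0$ on $(0,r_0)$. Then $g_0=g-g_1$ is convex and $0\le g_0\le g\,1_{r<r_0}$.

On $[r_0,\infty)$ we have $g''\le2\alpha^2r_0^{-\alpha-2}\le16\alpha^2$. Hence, for $r\le4$,
$$g_1(r)\le8\alpha^2(r-1)^2\le72\alpha^2(\sqrt r-1)^2.$$
For $r\ge4$ we have $g_1(r)\le\alpha r\le4\alpha(\sqrt r-1)^2$. Therefore $\mathbb Eg_1(\rho)\le18\alpha^2\mu^2\mathcal I$.

By Jensen's inequality, $\mathbb Eg_0(\rho)\le\mathbb Eg_0(e^\zeta)$. If $e^\zeta<r_0$, then $\zeta<-1/(2\alpha)$. This implies $|Z_1|\ge3\sqrt\ell$ and $|\zeta|\le2|\mu Z_1|$. For $\zeta<0$, Taylor's formula gives $g(e^\zeta)\le\alpha^2\zeta^2e^{\alpha|\zeta|}$. Thus
$$\mathbb Eg_0(e^\zeta)\le4\alpha^2\mu^2\,\mathbb E\big[Z_1^2e^{|Z_1|}1_{|Z_1|\ge3\sqrt\ell}\big]\le C\alpha^2\mu^2e^{-\ell}.\qquad∎$$

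## B Proof of Lemma 4

Let $\lambda$ be the sum of the densities of $x_1,\dots,x_n$, and put $H=10L\sqrt\ell=10N^{1/3}$. For $|y|\le H$ we have $|y-m_j|/L^2\le12\sqrt\ell/L\le1$. Therefore
$$e^{-|u|-u^2/2}\lambda(y)\le\lambda(y+u)\le e^{|u|}\lambda(y)\qquad(|y|\le H,\ u\in\mathbb R). \tag{15}$$

Put $\chi(u)=e^{3|u|}\varphi(u)$, $S_*(y)=\sum_j\chi(y-x_j)$ and $\Lambda=\mathbb ES$. On $[-H,H]$, (15) gives $c\lambda\le\Lambda\le C\lambda$ and $\mathbb ES_*\le C\lambda$. It also gives $\sum_j\mathbb Eg(y-x_j)^2\le C\lambda(y)$ for each $g\in\{\varphi,\varphi',\chi\}$.

Since $N\le e^\ell$, the following three events hold together with probability at least $1-Ce^{-\ell}$.

1. All $|x_j|\le H/2$. This follows from the Gaussian tail bound.

2. For all $|y|\le H$, each of $S(y)$, $S'(y)$ and $S_*(y)$ is within $C(\sqrt{\ell\lambda(y)}+\ell)$ of its mean. To see this, apply Bernstein's inequality with failure probability $2e^{-3\ell}$ at each of the $O(N^2)$ points of a grid of spacing $1/N$. The three kernels are bounded and Lipschitz, so the sums and their means change by $O(1)$ between grid points. By (15), $\lambda$ changes by a bounded factor.

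3. Every gap between consecutive entries has $\lambda$-mass at most $4\ell$. To see this, cut the line into at most $N$ consecutive cells of mass $2\ell$ and a remainder. Each cell is empty with probability at most $e^{-2\ell}$, and a gap of mass above $4\ell$ contains a cell.

Assume these events. We bound the integral in (5) over three regions, using $u^2\le e^{|u|}$.

*The region $|y|>H$.* The first expression in (5) has integral at most $n\,\mathbb E[Z_1^21_{|Z_1|\ge H/2}]\le C$.

*The region $|y|\le H$, $\lambda(y)\le C_0\ell$*, where $C_0$ is a large constant. The first expression is at most $S_*(y)\le C\ell$.

*The region $|y|\le H$, $\lambda(y)>C_0\ell$.* Here we use the second expression. Event 2 gives
$$S\ge\Lambda/2,\qquad S_*\le C\lambda,\qquad S'^2/S\le C(\Lambda'^2/\Lambda+\ell).$$
Let $u=|y-x_j|+|y-x_l|$. Every point between $x_j$ and $x_l$ lies in $[-H,H]$ and within $u$ of $y$. By (15), $\lambda\ge e^{-u}\lambda(y)$ at such points. Each gap between $x_j$ and $x_l$ therefore has length at most $4\ell e^u/\lambda(y)$, and their total length is at most $u$. So $G_{jl}\le4\ell e^{2u}/\lambda(y)$, and
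$$\frac2S\sum_{j,l}(y-x_j)^2\varphi_j\varphi_lG_{jl}\le\frac{8\ell S_*^2}{\lambda S}\le C\ell.$$

Finally, $\Lambda$ is a sum of $n$ Gaussian densities of variance $L^2+1$, so Cauchy–Schwarz gives $\int\Lambda'^2/\Lambda\le n/L^2$. Adding the three regions,
$$\mathcal I(x)\le C\big(L^{-2}+H\ell/n\big)\le C\ell N^{-2/3}.\qquad∎$$

## C Proof of Theorem 4

Rescale so that $\sigma=1$. Given previous states $x$, the new states equal $Y=\varrho u+Z$ up to a known shift. Here $\varrho=a\sqrt{\mathcal E(x)}$, and $u$ is uniform on the unit sphere of $\mathbf 1^\perp$. Decompose
$$e_i=\mathbf 1/N+u_i\,u+\phi(u).$$
The vector field $\phi$ is tangent to the sphere and has divergence $-(N-2)u_i$ on it.

Integrate by parts in $Z$ for the first two components, and on the sphere for the third. For smooth compactly supported $G$, this gives
$$\mathbb E\,\partial_iG(Y)=\mathbb E[G(Y)\zeta],\qquad\zeta=\bar Z+u_i\Big(\langle u,Z\rangle+\frac{N-2}\varrho\Big).$$
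The score in coordinate $i$ is therefore $-\mathbb E[\zeta\mid Y]$. Since $\mathbb Eu_i^2=1/N$,
$$\mathcal I\le\mathbb E\zeta^2\le2/N+N/\varrho^2.$$

Condition on the noise averages and on all the maps $O$. As in the proof of Theorem 1, $a\tilde\theta^k$ is then Gaussian with covariance $L^2(\mathbf I-\mathbf 1\mathbf 1^T/N)$. So $\varrho^2/L^2$ is a noncentral chi-squared variable with $N-1$ degrees of freedom, and it stochastically dominates a central one. Hence $\varrho^2\ge N^2/2$, except with probability $e^{-cN}\le\delta/(2Kd)$. Lemma 2 with $\mathcal I_*=4/N$ proves the first claim.

For the converse, note that Lemma 5 does not use the signs of the weights. Given the previous states, the new average has variance $\sigma^2/N$, and the change of loss in Lemma 5 shifts it by $b/N$. Applying the density argument of Theorem 3 to this average gives $\sigma^2/N\ge(b/N)^2/(16t^2)$, which is the stated bound. ∎
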